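# SHARP RESIDUAL BOUNDS FOR MIXED EQUILIBRIUM PROBLEMS UNDER RELAXED MONOTONICITY AND $n$-POINT DIAGONAL CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existence theorem of Chadli, Pany and Mohapatra for mixed equilibrium problems assumes diagonal convexity on all finite sets and a monotonicity error $\alpha$ with $\alpha(tz)=o(t)$. We determine what remains when convexity is imposed on only $n\ge3$ points and $\alpha$ may have slope $\varepsilon$ at the origin. The data are continuous and the feasible set is convex and norm compact. In every normed space of dimension $d\ge n$ there is an approximate solution with residual $\kappa(n,d)\varepsilon$, where $\kappa(n,d)$ is an explicit rational number that grows logarithmically in $d$. Examples built from zero-sum games on trees show that this constant is the best possible for every $n$ and $d$. A Banach space admits a finite constant exactly when it has nontrivial type. For $L^p[0,1]$, $1<p<\infty$, we find the exact asymptotics of the constant as $n\to\infty$. As an application, we determine the largest second Whitney constant of a symmetric convex body in $\mathbb R^d$ up to an additive constant.

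*2020 Mathematics Subject Classification.* Primary: 49J40, 47H05, 90C33; Secondary: 46B07, 39B82.

*Key words and phrases.* Mixed equilibrium problem, weakly relaxed $\alpha$-monotonicity, diagonal convexity, best constant, quasi-linear map, Whitney constant.

## 1. Introduction

Existence theorems for equilibrium problems, in the form popularized by Blum-Oettli [3], usually combine convexity with continuity or monotonicity. Both kinds of assumption have been weakened. Zhou-Chen [18] replaced convexity in the second variable by diagonal convexity. Fang-Huang [9] and Mahato-Nahak [14] allowed an error term in the monotonicity inequality. More recent conditions, formulated over all finite subsets of the feasible set, are compared by Cotrina-Svensson [6].

Chadli-Pany-Mohapatra [5] combined the two relaxations for the problem

$$\text{Find } w\in K \text{ such that } \phi(y,w,v)+b(w,v)-b(w,w)\ge0,\ \text{ for all } y,v\in K. \tag{1}$$

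Apart from semicontinuity and coercivity, their Theorem 3.2 makes two assumptions on $\phi$. The first is

$$\sum_{i=1}^n\lambda_i\phi(y_i,w,v_i)\ge0\quad\text{whenever } y_i,v_i\in K,\ \lambda_i\ge0,\ \sum_{i=1}^n\lambda_i=1,\ w=\sum_{i=1}^n\lambda_iv_i, \tag{2}$$

for every $n$. The second is

$$\phi(y,w,v)+\phi(y,v,w)\le\alpha(v-w),\quad\text{for all } y,v,w\in K, \tag{3}$$

with conditions on $\alpha$ that imply $\alpha(tz)=o(t)$ as $t\downarrow0$.

Our aim is to measure how far these assumptions can be weakened together. We require (2) for one fixed $n\ge3$, and we allow errors such as $\alpha(z)=\varepsilon\|z\|$. We work with continuous data on norm compact convex sets, with $b$ convex in its second argument. Let $r_n(E)$ be the best constant $r$ such that every such problem in the Banach space $E$ becomes solvable when the right side of (1) is replaced by $-r\varepsilon\|v-w\|$.

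For $d\ge n$, let $k\ge1$ be the integer with $n(n-1)^{k-1}<d+1\le n(n-1)^k$, and put

$$\kappa(n,d)=k-\frac1{d+1}\left\lfloor\frac{n(n-1)^k-(d+1)}{n-2}\right\rfloor. \tag{4}$$

This number is within $1$ of $\log_{n-1}\frac{d+1}{n}$. For $d<n$, put $\kappa(n,d)=0$. Our main result is the identity

$$\max_{\dim E=d}r_n(E)=\kappa(n,d),\quad\text{for all } n\ge3,\ d\ge1.$$

For $n=3$ and $d=3,4,5,6,7$, the values are $\frac12,\frac45,1,\frac97,\frac32$. When $\varepsilon=0$, the upper bound gives an exact solution. The lower bound shows that, for any $\varepsilon>0$, no fixed $n$ gives even a dimension-free approximate solution. In infinite dimensions, $r_n(E)$ is finite if and only if $E$ has nontrivial type. In an infinite-dimensional Hilbert space, $r_n(E)\sim(2n)^{-1/2}$.

The proof has two stages. We first reduce the problem, with no loss in the constant, to the approximation of nearly odd homogeneous functions by linear functionals. We then construct extremal functions as values of zero-sum games whose strategies are labelled trees.

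The reduction leads to the theory of quasi-linear maps, where the closest earlier work lies. Ribe's entropy function [17] is the classical source of logarithmic lower bounds. Kalton [12] proved stability under nontrivial type, and Kalton-Roberts [13] used sparse graphs to obtain upper bounds. Dilworth-Howard-Roberts [7] found exact constants resembling (4) for the different problem of approximately convex functions. Brudnyi-Kalton [4] showed that the largest second Whitney constant of a convex body in $\mathbb R^d$ is $\frac12\log_2d+O(1)$. For symmetric bodies they record the same growth up to a constant factor. Our examples remove that factor. To our knowledge, the exact value (4) and the game construction are new.

Section 2 contains definitions and two lemmas. Section 3 gives the reduction and the upper bound. Section 4 constructs the extremal examples. Section 5 treats infinite-dimensional spaces and linear approximation, and Section 6 compares the results with [5].

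## 2. Preliminaries

Throughout, $E$ is a real Banach space and $F$ is a finite-dimensional normed space. Unless stated otherwise, $n\ge3$. We write $m=n-1$ and $s_+=\max(s,0)$.

**Definition 2.1.** Let $\varepsilon\ge0$. Problem (1) is *$(n,\varepsilon)$-admissible* if

(i) $K\subset E$ is nonempty, convex and norm compact, $\phi:K^3\to\mathbb R$ and $b:K^2\to\mathbb R$ are continuous, and $b(w,\cdot)$ is convex for every $w$;

(ii) condition (2) holds for this $n$;

(iii) condition (3) holds for some $\alpha:E\to\mathbb R$ with $\liminf_{t\downarrow0}\alpha(tz)/t\le\varepsilon\|z\|$ for every $z\in E$.

**Definition 2.2.** A point $w\in K$ is an *$r$-solution* of (1) if

$$\phi(y,w,v)+b(w,v)-b(w,w)\ge-r\|v-w\|,\quad\text{for all } y,v\in K.$$

We denote by $r_n(E)\in[0,\infty]$ the infimum of all $r\ge0$ such that, for every $\varepsilon>0$, every $(n,\varepsilon)$-admissible problem in $E$ has an $r\varepsilon$-solution.

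**Remark 1.** These are the approximate equilibria associated with Ekeland's principle, see [2]. The error $\varepsilon\|z\|$ corresponds to the $\varepsilon$-monotonicity of [11]. Weakly relaxed $\alpha$-monotonicity in the sense of [5] implies (iii) with $\varepsilon=0$.

The restriction $n\ge3$ is necessary, even under strong monotonicity.

**Example.** Let $K$ be the closed unit disk of $\mathbb C$ and let $b=0$. Put $g(z)=-\operatorname{Re}(z^3)/|z|^2$, with $g(0)=0$, and

$$\phi(y,w,v)=\operatorname{Re}\big(\bar w(v-w)\big)+g(v-w).$$

Since $g(tz)=tg(z)$ for real $t$, condition (2) holds with equality for $n=2$, and $\phi(y,w,v)+\phi(y,v,w)=-|v-w|^2$. For $w\ne0$, choose a cube root of unity $u$ with $\operatorname{Re}(\bar wu)<0$. For $w=0$, take $u=1$. For small $t>0$ we have $w+tu\in K$ and $\phi(y,w,w+tu)\le-t$. Thus there is no $r$-solution with $r<1$.

**Definition 2.3.** Let $\mathcal H_n(F)$ be the set of continuous, positively homogeneous functions $h:F\to\mathbb R$ such that

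(H1) $\sum_{j=1}^nh(x_j)\ge0$ whenever $\sum_{j=1}^nx_j=0$;

(H2) $h(x)+h(-x)\le\|x\|$ for all $x$.

The *defect* $\Delta(h)$ is the least $r\ge0$ for which some $a\in F^*$ satisfies $h\ge a-r\|\cdot\|$. We put

$$\beta_n(E)=\sup\{\Delta(h):\ F\subset E \text{ a finite-dimensional subspace},\ h\in\mathcal H_n(F)\}.$$

The least $r$ exists by compactness. Since $h(0)=0$, (H1) also holds for fewer than $n$ vectors. Adding a linear functional to $h$ changes neither (H1), (H2) nor $\Delta(h)$.

The next lemma is the usual optimality criterion of Chebyshev approximation.

**Lemma 2.4.** *Let $\dim F\le d$, $h\in\mathcal H_n(F)$ and $r=\Delta(h)>0$. After a linear functional is subtracted from $h$, we have*

$$-r\|x\|\le h(x)\le(1+r)\|x\|,\quad\text{for all } x\in F,$$

*and there are unit vectors $u_1,\dots,u_{d+1}$ and weights $\lambda_i\ge0$ with sum $1$ such that $\sum_i\lambda_iu_i=0$ and $h(u_i)=-r$ for all $i$.*

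*Proof.* Subtracting an optimal functional gives the lower bound, and (H2) then gives the upper bound. The set $Z=\{u:\|u\|=1,\ h(u)=-r\}$ is nonempty and compact. If $0\notin\operatorname{co}Z$, some $a\in F^*$ is negative on $Z$. Then $h-ta>-r$ on the whole unit sphere for small $t>0$, which contradicts the minimality of $r$. Hence $0\in\operatorname{co}Z$, and Carathéodory's theorem applies. $\square$

**Lemma 2.5** (Fan [8]). *Let $K\subset E$ be nonempty, compact and convex, and let $G(v)$, $v\in K$, be closed subsets of $K$. If $\operatorname{co}S\subset\bigcup_{v\in S}G(v)$ for every finite $S\subset K$, then $\bigcap_{v\in K}G(v)\ne\emptyset$.*

When $d\ge n$, we take $k$ as in (4) and write

$$N=d+1,\qquad A=\left\lfloor\frac{nm^k-N}{m-1}\right\rfloor.$$

Thus $\kappa(n,d)=k-A/N$, and

$$0\le A<nm^{k-1}<N,\qquad N+(m-1)A\le nm^k\le N+(m-1)A+m-2. \tag{5}$$

## 3. Existence results

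We first bound the defect by grouping vectors along a tree, a classical device in stability problems (compare [4, 7, 12]).

**Lemma 3.1.** *If $\dim F\le d$ and $h\in\mathcal H_n(F)$, then $\Delta(h)\le\kappa(n,d)$.*

*Proof.* Applying (H1) to $x_1,\dots,x_m,-\sum_jx_j$ and then using (H2), we obtain

$$h\Big(\sum_{j=1}^mx_j\Big)\le\sum_{j=1}^mh(x_j)+\Big\|\sum_{j=1}^mx_j\Big\|. \tag{6}$$

Suppose that $r=\Delta(h)>0$, and apply Lemma 2.4 with $\lambda_1\ge\dots\ge\lambda_{d+1}$. Then $\sum_ih(\lambda_iu_i)=-r$. If $d<n$, this contradicts (H1). So let $d\ge n$.

Take a rooted tree whose root has $n$ children and whose other inner vertices have $m$ children, with $A$ leaves at depth $k$ and all other leaves at depth $k+1$. It has $nm^k-(m-1)A\ge N$ leaves. Place the vectors $\lambda_iu_i$, $i\le A$, at the leaves of depth $k$. Place the remaining vectors, padded with zeros, at the other leaves. Assign to each inner vertex the sum of the vectors below it.

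Apply (H1) at the root and (6) at the other inner vertices. A leaf of depth $j$ has $j-1$ ancestors other than the root. The triangle inequality therefore gives

$$0\le-r+(k-1)\sum_{i\le A}\lambda_i+k\sum_{i>A}\lambda_i\le-r+k-\frac AN.\qquad\square$$

**Theorem 3.2.** *For every Banach space $E$ and every $n\ge3$, we have $r_n(E)=\beta_n(E)$. If this number is finite, every $(n,\varepsilon)$-admissible problem has an $\varepsilon\beta_n(E)$-solution. In every Banach space, an $(n,0)$-admissible problem has an exact solution.*

*Proof.* Consider an $(n,\varepsilon)$-admissible problem. Put $r=0$ if $\varepsilon=0$. Otherwise assume that $\beta_n(E)<\infty$ and put $r=\varepsilon\beta_n(E)$. The bifunction $\psi(w,v)=\min_{y\in K}\phi(y,w,v)$ is continuous and satisfies (2) and (3). Since $\alpha(0)\le0$, it vanishes on the diagonal. We claim that

$$\sum_i\lambda_i\big[\psi(w,v_i)+r\|v_i-w\|\big]\ge0 \tag{7}$$

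for every convex combination $w=\sum_i\lambda_iv_i$ of points of $K$, of any length.

*Step 1: homogenization.* We may assume that all $\lambda_i>0$ and that $F=\operatorname{span}\{v_i-w\}$ is nonzero. Let $U$ be the interior of $K\cap(w+F)$ in $w+F$. Then $w\in U$. For $x\in U$ and $u\in F$, set

$$H(x,u)=\inf\{\psi(x,x+tu)/t:\ t>0,\ x+tu\in U\}.$$

This function is jointly upper semicontinuous, and it is positively homogeneous in $u$. Letting $t\uparrow1$ gives $H(w,v_i-w)\le\psi(w,v_i)$.

If $u_1+\dots+u_n=0$, then $x$ is a convex combination of the points $x+t_ju_j$ with weights proportional to $1/t_j$. By (2), $H(x,\cdot)$ is therefore finite and satisfies (H1). In particular $H(x,u)\ge-H(x,-u)$, so $H$ is locally bounded.

*Step 2: averaging.* Let $B\subset U$ be a closed ball of $w+F$ centered at $w$. Let $H_B(u)$ be the Lebesgue average of $H(\cdot,u)$ over $B$. For fixed $u$ and small $t>0$, condition (3) gives

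$$H(x,u)+H(x+tu,-u)\le\alpha(tu)/t,\quad\text{for all } x\in B.$$

The average of $H(\cdot,-u)$ over $B+tu$ tends to $H_B(-u)$ as $t\downarrow0$. Hence $H_B(u)+H_B(-u)\le\varepsilon\|u\|$.

Let $\rho$ be a continuous probability density on the space of linear maps $T:F\to F$, supported in $\{\|T-I\|\le\delta\}$. Put

$$h(u)=\int H_B(Tu)\rho(T)\,dT.$$

Then $h$ is positively homogeneous, is bounded on the unit sphere, and satisfies (H1). Also $h(u)+h(-u)\le\varepsilon(1+\delta)\|u\|$. Finally, $h$ is continuous, because

$$h(Su)=|\det S|^{-\dim F}\int H_B(Tu)\rho(TS^{-1})\,dT\longrightarrow h(u)\quad\text{as } S\to I.$$

*Step 3: existence.* Fix $\eta>0$. If $B$ and $\delta$ are small enough, then $h/(\varepsilon+\eta)\in\mathcal H_n(F)$, and upper semicontinuity gives $h(v_i-w)\le\psi(w,v_i)+\eta$ for all $i$. Since $\sum_i\lambda_i(v_i-w)=0$, it follows that

$$\sum_i\lambda_i\psi(w,v_i)+\eta\ge-(\varepsilon+\eta)\beta_n(F)\sum_i\lambda_i\|v_i-w\|.$$

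By Lemma 3.1, $\beta_n(F)$ is finite. Letting $\eta\downarrow0$ proves (7), including when $\varepsilon=0$.

By (7) and the convexity of $b(w,\cdot)$, the closed sets

$$G(v)=\{w\in K:\ \psi(w,v)+b(w,v)-b(w,w)+r\|v-w\|\ge0\}$$

satisfy the hypothesis of Lemma 2.5. A point of their intersection is an $r$-solution.

*Step 4: the reverse inequality.* Let $F\subset E$ and $h\in\mathcal H_n(F)$ with $\Delta(h)>0$. Apply Lemma 2.4 and discard the vectors of weight zero. Choose an inner product $(\cdot\,|\,\cdot)$ on the span of the remaining $u_i$, and let $K$ be its closed unit ball. Define

$$\phi(y,w,v)=\varepsilon h(v-w),\qquad b=0,\qquad\alpha(z)=\varepsilon\|z\|. \tag{8}$$

This problem is $(n,\varepsilon)$-admissible. If $0\ne w\in K$, the numbers $(w|u_i)$ have weighted mean zero and are not all zero, so one of them is negative. Thus for every $w\in K$ there are $i$ and $t>0$ with $v=w+tu_i\in K$. For this point, $\phi(y,w,v)=-\varepsilon\Delta(h)\|v-w\|$. Hence $r_n(E)\ge\Delta(h)$. $\square$

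## 4. Lower bounds using games on trees

In this section we show that Lemma 3.1 is exact. Fix $d\ge n$, and let $N,k,A$ be as in Section 2.

**Definition 4.1.** A *labelled tree* is a finite tree whose vertices have degree $n$ (inner vertices) or degree $1$ (leaves), with a label from $\{1,\dots,N\}$ on each leaf. Labels may be repeated or absent.

**Lemma 4.2.** *One can assign a vector $c(\nu)\in\mathbb Z^N$ to each inner vertex $\nu$ of each labelled tree, depending only on the labelled ball of radius $k+2$ centered at $\nu$, so that*

(i) *$\sum_ic_i(\nu)=A$;*

(ii) *$c_i(\nu)=k$ if $\nu$ is adjacent to a leaf labelled $i$;*

(iii) *$\|c(\nu)-c(\nu')\|_\infty\le1$ if $\nu$ and $\nu'$ are adjacent inner vertices.*

*Proof.* Let $\nu$ have neighbors $\nu_1,\dots,\nu_n$. Let $\ell_i^t+1$ be the distance from $\nu$ to the nearest leaf labelled $i$ among those reached through the edge $\nu\nu_t$. If there is no such leaf, put $\ell_i^t=\infty$. A non-backtracking random walk starting along this edge ends at a given leaf at distance $\ell+1$ with probability $m^{-\ell}$. This gives Kraft's inequality

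$$\sum_im^{-\ell_i^t}\le1,\quad t=1,\dots,n. \tag{9}$$

Put

$$\ell_i(\nu)=\min_t\ell_i^t,\qquad f_i(\nu)=(k-\ell_i(\nu))_+,\qquad D(\nu)=\sum_if_i(\nu),\qquad e(\nu)=D(\nu)-A.$$

The vectors $f(\nu)$ satisfy (ii) and (iii). We obtain (i) by changing some zero coordinates to $\pm1$. Call an inner vertex *heavy* if $e(\nu)>0$, and *light* otherwise.

*Step 1: heavy vertices.* Let $M(\nu)=\{i:\ell_i(\nu)\ge k+1\}$. By (9) and the inequality $m^s\ge1+(m-1)s$ for integers $s\ge0$,

$$N-|M(\nu)|+(m-1)D(\nu)\le\sum_{i\notin M(\nu)}m^{k-\ell_i(\nu)}\le nm^k.$$

Together with (5), this gives

$$|M(\nu)|\ge e(\nu)+(m-2)(e(\nu)-1). \tag{10}$$

At a heavy vertex we can therefore *lower* the $e(\nu)$ smallest labels of $M(\nu)$, by setting $c_i(\nu)=-1$ for them. For all other labels we put $c_i(\nu)=f_i(\nu)$.

*Step 2: light vertices.* Let $\nu$ be light. Call $i$ *free* if $f_i(\nu)=0$ and $i$ is not lowered at any neighbor of $\nu$. We claim that there are at least $A-D(\nu)$ free labels.

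Put $Q=\sum_i(k-1-\ell_i(\nu))_+$. Exactly $D(\nu)-Q$ labels have $f_i(\nu)>0$. So the claim holds whenever

$$\sum_{\nu_t\text{ heavy}}e(\nu_t)\le Q+N-A. \tag{11}$$

Assign each label to one index $t$ that attains $\ell_i(\nu)$. Let $Q_t$ be the contribution to $Q$ of the labels assigned to $t$, and let $P_t=\sum_{i=1}^N(k+1-\ell_i^t)_+$. For integers $s\ge0$ we have

$$m^s\ge s+1+(m-1)(s-1)_+\qquad\text{and}\qquad m^s\ge m^2(s-1)_+.$$

Using these with $s=k-\ell_i^t$ in (9), we get

$$P_t+(m-1)Q_t\le m^k,\qquad Q_t\le m^{k-2}. \tag{12}$$

If $\nu_t$ is inner, then $\ell_i(\nu_t)=\min\{\ell_i^t-1,\ \min_{t'\ne t}\ell_i^{t'}+1\}$. The first term attains this minimum when $i$ is assigned to $t$. Hence $D(\nu_t)\le P_t+Q-Q_t$.

Let $J$ be a set of $j\ge1$ indices of heavy neighbors. Summing the last inequality over $J$, and using (12) and $j-2\le m-1$, we obtain

$$\begin{aligned}\sum_{t\in J}e(\nu_t)&\le Q-jA+\sum_{t\in J}\big(P_t+(j-2)Q_t\big)+(j-1)\sum_{t\notin J}Q_t\\&\le Q+j(m^k-A)+(j-1)\sum_{t\notin J}Q_t.\end{aligned}\tag{13}$$

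If $j\ge2$, the integer $\sum_{t\notin J}Q_t$ is at most $(m-1)m^{k-2}<m^{k-1}$. So, for every $j\ge1$, the right side of (13) is at most

$$Q+j(m^k-A)+(j-1)(m^{k-1}-1).$$

This expression is affine in $j$. At $j=1$ it is at most $Q+N-A-1$, since $m^k<N$. At $j=m$ it equals $Q+nm^k-mA-m^{k-1}-m+1$, which is at most $Q+N-A-1$ by (5). Consequently,

$$\sum_{t\in J}e(\nu_t)\le Q+N-A-1\quad\text{whenever } |J|\le m, \tag{14}$$

the case $J=\emptyset$ being trivial.

Inequality (14) gives (11) if at most $m$ neighbors are heavy. It also gives (11) if all $n$ neighbors are heavy and one of them has $e(\nu_t)=1$. Suppose now that $e(\nu_t)\ge2$ for all $n$ neighbors.

If $A\ge m-2$, then (13) and (5) give

$$\sum_te(\nu_t)\le Q+n(m^k-A)\le Q+N-A+(m-2-A),$$

and (11) holds again.

If $A<m-2$, we prove the claim directly. By (10), each $M(\nu_t)$ contains at least $m-2$ labels that are larger than every label lowered at $\nu_t$. Hence none of the $A$ largest labels in $\{1,\dots,N\}$ is lowered at a neighbor. At most $D(\nu)$ of these labels have $f_i(\nu)>0$, so at least $A-D(\nu)$ of them are free. The claim is proved.

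We now *raise* the $A-D(\nu)$ smallest free labels, by setting $c_i(\nu)=1$ for them. For all other labels we put $c_i(\nu)=f_i(\nu)$.

*Step 3: verification.* Property (i) holds by construction. Property (ii) holds because only zero coordinates were changed. The rule uses only the leaves within distance $k+1$ of $\nu$ or of one of its neighbors.

For (iii), let $\nu$ and $\nu'$ be adjacent inner vertices. If $i$ is lowered at $\nu$, then $\ell_i(\nu')\ge k$ and $i$ is not raised at $\nu'$, so $c_i(\nu')\in\{-1,0\}$. If $i$ is raised at $\nu$, then $f_i(\nu')\le1$ and $i$ is not lowered at $\nu'$, so $c_i(\nu')\in\{0,1\}$. If $i$ is changed at neither vertex, we use $|f_i(\nu)-f_i(\nu')|\le1$. $\square$

Let $X_d$ be the quotient of $\ell_1^N$ by the line spanned by $\mathbf 1=(1,\dots,1)$. It has dimension $d$, and its dual is $\{a\in\ell_\infty^N:\sum_ia_i=0\}$. The images $u_1,\dots,u_N$ of the standard basis are unit vectors with sum zero.

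**Theorem 4.3.** *For $d\ge n\ge3$ there is $h\in\mathcal H_n(X_d)$ with $h(u_i)\le-\kappa(n,d)$ for all $i$.*

*Proof.* For an inner vertex of a labelled tree, put $a(\nu)=\frac AN\mathbf 1-c(\nu)$. By Lemma 4.2(i), $a(\nu)\in X_d^*$.

A *branch* is a finite rooted tree with labelled leaves in which every other vertex has $m$ children. A single labelled leaf is a *trivial* branch. Let $\sigma$ be a nontrivial branch and $\tau$ any branch. Joining their roots by an edge gives a labelled tree. Let $a(\sigma,\tau)$ be the value of $a$ at the root of $\sigma$ in this tree. Define

$$h(x)=\min_\mu\ \max_\sigma\ \mathbb E_{\tau\sim\mu}\langle a(\sigma,\tau),x\rangle,$$

where $\sigma$ ranges over nontrivial branches and $\mu$ over finitely supported probability measures on branches.

Since $c$ depends only on a ball of fixed radius, the array $a(\sigma,\tau)$ has finitely many distinct rows and columns. Thus $h(x)$ is the value of a finite matrix game whose entries are linear in $x$. In particular, $h$ is Lipschitz and positively homogeneous. Taking for $\tau$ the single leaf labelled $i$, we get from Lemma 4.2(ii)

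$$h(u_i)\le A/N-k=-\kappa(n,d).$$

To prove (H1), let $x_1+\dots+x_n=0$ and let $\mu_j$ be optimal for $x_j$. Choose independent branches $\tau_j\sim\mu_j$, and join their roots to a new vertex $\nu$. Removing $\tau_j$ leaves a nontrivial branch $\sigma_j$ rooted at $\nu$. This branch is independent of $\tau_j$, and $a(\sigma_j,\tau_j)=a(\nu)$. Conditioning on $\sigma_j$ gives $h(x_j)\ge\mathbb E\langle a(\nu),x_j\rangle$. Summing over $j$ yields $\sum_jh(x_j)\ge0$.

To prove (H2), let $h^\circ\ge h$ be the value of the game in which $\tau$ must also be nontrivial. For nontrivial $\sigma$ and $\tau$, Lemma 4.2(iii) gives $\|a(\sigma,\tau)-a(\tau,\sigma)\|\le1$. By von Neumann's minimax theorem,

$$h^\circ(-x)\le\|x\|-\max_\mu\min_\sigma\mathbb E_{\tau\sim\mu}\langle a(\tau,\sigma),x\rangle=\|x\|-h^\circ(x),$$

where all branches are nontrivial. Hence $h(x)+h(-x)\le\|x\|$. $\square$

We can now state the main result.

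**Theorem 4.4.** *Let $n\ge3$ and $d\ge1$.*

(i) *Every $(n,\varepsilon)$-admissible problem in a $d$-dimensional normed space has a $\kappa(n,d)\varepsilon$-solution.*

(ii) *If $d\ge n$ and $\varepsilon>0$, there is an $(n,\varepsilon)$-admissible problem in $X_d$ that has no $r$-solution with $r<\kappa(n,d)\varepsilon$. One can take $b=0$, $\alpha=\varepsilon\|\cdot\|$, and $\phi$ Lipschitz and independent of $y$.*

*Consequently, $\max_{\dim E=d}r_n(E)=\kappa(n,d)$.*

*Proof.* Part (i) follows from Lemma 3.1 and Theorem 3.2. For (ii), take $h$ from Theorem 4.3. If $h\ge a-r\|\cdot\|$, then summing over $u_1,\dots,u_N$ gives $r\ge\kappa(n,d)$. Thus $\Delta(h)\ge\kappa(n,d)$, and (8) is the required problem. $\square$

## 5. Applications to Banach spaces and linear approximation

Recall that $E$ has *type* $p\in(1,2]$ with constant $T_p$ if $\mathbb E\|\sum_j\pm x_j\|\le T_p(\sum_j\|x_j\|^p)^{1/p}$ for all finite families, where the signs are independent and uniform. By Pisier's theorem [15], a space that has no type $p>1$ contains, for every $N$, a subspace $2$-isomorphic to $\ell_1^N$.

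The upper bound in the next result adapts Kalton's argument [12], with sampling as in Maurey's method [16].

**Corollary 1.** *Let $n\ge3$. If $E$ has type $p>1$, then*

$$r_n(E)\le\frac{2T_p}{(n-1)^{1-1/p}-1}.$$

*If $E$ has no type $p>1$, then $r_n(E)=\infty$.*

*Proof.* Let $h\in\mathcal H_n(F)$, $F\subset E$, have defect $r>0$, and apply Lemma 2.4. Let $\xi$ be the random vector equal to $u_i$ with probability $\lambda_i$. Then $\mathbb E\xi=0$, $\|\xi\|=1$ and $h(\xi)=-r$. If $S^{(M)}$ is a sum of $M$ independent copies of $\xi$, symmetrization gives

$$\mathbb E\|S^{(M)}\|\le2T_pM^{1/p}. \tag{15}$$

Put $s_j=m^{-j}\,\mathbb Eh(S^{(m^j)})$. Then $s_0=-r$, and $s_j\to0$ by (15). By (6) and (15), $s_j\le s_{j-1}+2T_pm^{-j(1-1/p)}$. Summing over $j\ge1$ bounds $r$, and Theorem 3.2 gives the first assertion.

The projection of $\ell_1^N$ onto $\{\sum_ix_i=0\}$ along $\mathbf 1$ has norm at most $2$. So, if $E$ has no type $p>1$, there is for every $d$ a linear map $L:X_d\to E$ with $\|x\|\le\|Lx\|\le4\|x\|$. For $h$ from Theorem 4.3, the function $h\circ L^{-1}$ belongs to $\mathcal H_n(LX_d)$ and has defect at least $\kappa(n,d)/4$. Now let $d\to\infty$. $\square$

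**Remark 2.** Reflexivity does not help. The $\ell_2$-sum of the spaces $\ell_1^N$, $N\ge1$, is reflexive, and it has $r_n=\infty$ for every $n$.

**Theorem 5.1.** *Fix $1<p<\infty$, and let $\gamma_p$ be the $L^p$-norm of a standard Gaussian variable. As $n\to\infty$,*

$$r_n(L^p[0,1])\sim\begin{cases}(2n)^{1/p-1},&1<p\le2,\\ \gamma_p(2n)^{-1/2},&2\le p<\infty.\end{cases}$$

*Proof.* Put $\Phi(M)=M^{1/p}$ if $p\le2$, and $\Phi(M)=\gamma_pM^{1/2}$ if $p>2$. By Theorem 3.2, we must show that $\beta_n(L^p)\sim\Phi(2n)/(2n)$.

*Lower bound.* Let $N>2n$. Take for $e_1,\dots,e_N$ disjointly supported unit vectors if $p\le2$, and Rademacher functions if $p>2$. The norm on their span $F$ is invariant under permutations and sign changes of the coordinates. Moreover $\omega(M):=\|e_1+\dots+e_M\|\sim\Phi(M)$. For $p>2$ this is the central limit theorem with convergence of moments.

Consider the sublinear function $s(x)=\max_{|I|\le n}\big(-\sum_{i\in I}x_i\big)$. Averaging over sign changes and permutations gives

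$$s(x)+s(-x)\le\max_{|J|=2n}\sum_{i\in J}|x_i|\le\frac{2n}{\omega(2n)}\|x\|.$$

Put $z_i=e_i-\frac1N\sum_je_j$ and $\theta=1-n/N$, and define

$$h_0(x)=\inf\{s(x-tz_i)-\theta t:\ 1\le i\le N,\ t\ge0\}.$$

Let $x^1+\dots+x^n=0$ and $t_j\ge0$. Using $I=\{i_1,\dots,i_n\}$ in the definition of $s$, we get

$$\sum_js(x^j-t_jz_{i_j})\ge s\Big(-\sum_jt_jz_{i_j}\Big)\ge\theta\sum_jt_j.$$

Thus $h_0$ is finite and satisfies (H1). It is Lipschitz and positively homogeneous, with $h_0\le s$ and $h_0(z_i)\le-\theta$. Therefore $\frac{\omega(2n)}{2n}h_0\in\mathcal H_n(F)$. Since $\sum_iz_i=0$, its defect is at least $\theta\,\omega(2n)/(2n\|z_1\|)$. Letting $N\to\infty$ gives $\beta_n(L^p)\ge\omega(2n)/(2n)$.

*Upper bound.* Take $h$, $r$ and $\xi$ as in the proof of Corollary 1. Put $G=\lfloor\sqrt n\rfloor$ and $M=n-G$. Let $S_1,\dots,S_G$ be independent sums of $M$ independent copies of $\xi$, and let $\bar S$ be their average. For each $j$, the following $n$ vectors have sum zero: the $M$ summands of $S_j$, the vectors $(S_l-S_j)/G$ for $l\ne j$, and $-\bar S$. Add the $G$ inequalities (H1), and apply (H2) to pairs of opposite vectors. This gives

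$$GMr\le\frac1G\sum_{j<l}\|S_j-S_l\|+G(1+r)\|\bar S\|.$$

Hence

$$r\le\frac{\mathbb E\|S_1-S_2\|}{2M}+(1+r)\frac{\mathbb E\|\bar S\|}{M}.$$

The space $L^p$ has type $\min(p,2)$. By (15) and Corollary 1, the last term is $o(\Phi(n)/n)$, uniformly in $h$.

It remains to show that $\mathbb E\|S_1-S_2\|\le(1+o(1))\Phi(2M)$. Let $Y,Y'$ be independent copies of a centered real random variable, and let $Z_j$ be independent copies of $Z=Y-Y'$. By Jensen's inequality and Fubini's theorem, it suffices to prove that

$$\Big\|\sum_{j\le M}Z_j\Big\|_p\le(1+o(1))\,\Phi(2M)\|Y\|_p, \tag{16}$$

uniformly in the law of $Y$.

For $p\le2$, inserting random signs gives $\mathbb E|\sum_jZ_j|^p\le M\,\mathbb E|Z|^p$. Also $\mathbb E|Z|^p\le2\,\mathbb E|Y|^p$, as in [1]. This is clear for $p=2$. For $p<2$ it follows from $|x|^p=c_p\int_0^\infty(1-\cos tx)t^{-1-p}dt$ and $1-|\chi|^2\le2(1-\operatorname{Re}\chi)$, where $\chi$ is the characteristic function of $Y$. This proves (16) for $p\le2$.

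For $p>2$, we use the sharp Khintchine inequality $\|\sum_j\pm t_j\|_p\le\gamma_p(\sum_jt_j^2)^{1/2}$, see [10]. It gives

$$\Big\|\sum_jZ_j\Big\|_p^2\le\gamma_p^2\Big(M\,\mathbb EZ^2+\Big\|\sum_j(Z_j^2-\mathbb EZ^2)\Big\|_{p/2}\Big).$$

Here $\mathbb EZ^2\le2\|Y\|_p^2$. By the Marcinkiewicz-Zygmund inequality, the last norm is at most $C_pM^{\max(2/p,1/2)}\|Y\|_p^2$. This proves (16) for $p>2$. $\square$

The extremal functions also give an exact local-to-global theorem for linear approximation.

**Corollary 2.** *Let $\dim F=d\ge n\ge3$, and let $g:F\to\mathbb R$ be continuous with $g(tx)=tg(x)$ for all real $t$. Suppose that on each subspace of dimension $n-1$ there is a linear functional $a$ with $|g-a|\le\|\cdot\|$. Then there is $a\in F^*$ with*

$$|g-a|\le\big(2\kappa(n,d)+1\big)\|\cdot\|\quad\text{on } F.$$

*For $F=X_d$ the constant cannot be reduced.*

*Proof.* Any $n$ vectors with sum zero lie in a subspace of dimension $n-1$. Hence $\frac12(g+\|\cdot\|)\in\mathcal H_n(F)$. The estimate follows from Lemma 3.1 and the oddness of $g$.

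For sharpness, take $h$ from Theorem 4.3. The points $\pm u_i$ are distinct, so there is an odd continuous function $\vartheta$ from the unit sphere of $X_d$ to $[-1,1]$ with $\vartheta(u_i)=-1$ for all $i$. Put $g(0)=0$ and

$$g(x)=h(x)-h(-x)+\vartheta(x/\|x\|)\big(\|x\|-h(x)-h(-x)\big).$$

Then $g$ is continuous and homogeneous. By (H2), $g+\|\cdot\|\ge2h$, with equality at each $u_i$. Thus $\frac12(g+\|\cdot\|)\in\mathcal H_n(X_d)$. By Lemma 3.1, its restriction to any subspace of dimension $n-1$ has defect zero, so $g$ satisfies the hypothesis. Finally, $\sum_i(g-a)(u_i)\le-N(2\kappa(n,d)+1)$ for every $a\in X_d^*$. $\square$

The second Whitney constant $w_2(C)$ of a convex body $C$ is the supremum of the uniform distances to the affine functions, taken over all continuous $f:C\to\mathbb R$ with $|f(x)-2f(\frac{x+y}2)+f(y)|\le1$ for $x,y\in C$. Let $w_2(d)$ be its supremum over all convex bodies in $\mathbb R^d$, and $w_2^{(s)}(d)$ its supremum over the centrally symmetric ones.

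Brudnyi-Kalton [4, Theorem 3.1] proved that $w_2(d)\le\frac12\lfloor\log_2d\rfloor+\frac54$, and that a product of two simplices nearly attains this bound. They also record that $w_2(d)$ is at most a universal multiple of $w_2^{(s)}(d)$.

**Corollary 3.** *For $d\ge3$,*

$$w_2^{(s)}(d)\ge\frac12\log_2\frac{d+1}3+\frac14.$$

*Consequently, $0\le w_2(d)-w_2^{(s)}(d)<2$ and $w_2^{(s)}(d)=\frac12\log_2d+O(1)$.*

*Proof.* Take the extremal $g$ of Corollary 2 with $n=3$. For $x,y$ in the unit ball of $X_d$,

$$\Big|g(x)-2g\Big(\frac{x+y}2\Big)+g(y)\Big|\le\|x\|+\|y\|+\|x+y\|\le4.$$

Since $g$ is odd, its distance to the affine functions on the ball equals its distance to the linear ones. Hence $w_2^{(s)}(d)\ge(2\kappa(3,d)+1)/4$. With $s=3\cdot2^k/(d+1)\in[1,2)$, we have

$$\kappa(3,d)=k+1-s\ge k-\log_2s=\log_2\frac{d+1}3.$$

The remaining assertions follow from the upper bound of [4]. $\square$

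## 6. Concluding Remarks

For continuous data on norm compact convex sets, the results describe how far the two structural assumptions of [5, Theorem 3.2] can be relaxed.

- If $\alpha(tz)=o(t)$, diagonal convexity is needed only on three points. Two points do not suffice, even for strongly monotone problems in the plane.
- If $\alpha$ may have slope $\varepsilon>0$, the worst residual in dimension $d$ under $n$-point convexity is exactly $\kappa(n,d)\varepsilon$. The extremal examples satisfy all the semicontinuity and coercivity assumptions of [5, Theorem 3.2].
- A bound that is uniform over all such problems in a given Banach space exists exactly when the space has nontrivial type.

The upper bounds use joint continuity and norm compactness. We do not claim them under the weaker topological assumptions of [5].
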